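# SHARP HÖLDER STABILITY OF VECTOR QUASIEQUILIBRIA AND EFFICIENT FRONTIERS FOR ALMOST EVERY SHIFT OR DILATION OF AN IMPROVEMENT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two stability theorems that require no monotonicity or convexity of the data and no uniqueness of solutions. The first concerns vector quasiequilibrium problems on a compact subset of $\mathbb R^n$, with a Lipschitz bifunction and contractive constraint mappings. For almost every shift of any closed improvement set, the solution set is Hölder continuous at the given problem, in the Hausdorff distance, with every exponent below $1/n$. The second concerns vector optimization with $m\ge2$ criteria and a compact set of values, in any decision space. For almost every dilation of an improvement set contained in a pointed ordering cone, the set of optimal values has the same property with every exponent below $1/m$. Exact efficiency is included. Both thresholds are sharp. In particular, we construct one convex body in $\mathbb R^m$ for which no solid pointed closed convex cone gives an exponent above $1/m$.

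## 1. Introduction.

Exact and approximate solutions in vector optimization can be described in one language by means of improvement sets. These sets were introduced by Chicco et al. [7] and extended to topological vector spaces by Gutiérrez et al. [9]. They need not be convex or conic, so their natural scalarization is the Gerstewitz function [8], whose Lipschitz properties were established by Tammer and Zălinescu [15].

With these tools, Wei, Zuo and Chen [16] formulated unified vector quasiequilibrium problems. They proved Hölder continuity of the solution under a monotonicity condition that forces uniqueness, applied this to vector optimization, and asked for further results, including set-valued solution mappings. The set-valued case is the essential one: for optimization problems their condition holds only on discrete feasible sets (Remark 1).

Known Hölder estimates for solution sets rest on structure in the data. For approximate equilibria, one assumes convexity and concavity properties of the bifunction [1, 2]. For efficient frontiers, Bednarczuk [4] assumes rates in a containment property. Jiao et al. [12] obtain upper Hölder estimates under nondegeneracy at infinity, and show that these cannot be made two-sided. The results of [19] for free-disposal sets and the generic result of Yu [18] give continuity without a rate. For semialgebraic constraints, one generic relaxation parameter already gives regularity [6].

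This paper shows that one generic parameter in the improvement set gives two-sided Hölder estimates without such structure, and it determines the exponents.

First, we shift a closed improvement set $D$ to $D+\varepsilon q$. For Lipschitz quasiequilibrium problems with contractive constraints on a compact subset of $\mathbb R^n$, almost every $\varepsilon$ gives all exponents below $1/n$ (Theorem 3.1). For $n\ge2$, the exponent, its logarithmic correction and the dimension of the exceptional shifts are all optimal, even for data of class $C^{n-1}$ (Theorem 3.2).

Second, we treat exact and approximate efficient frontiers together, by dilating the improvement set. Let $D$ lie in a pointed ordering cone of $\mathbb R^m$, $m\ge2$, and let $W_\theta(A)$ be the set of weakly optimal points of $A$ for the dilation $D_\theta$. Theorem 4.2 gives

$$\int_0^1 H\big(W_\theta(A),W_\theta(A')\big)\,d\theta\le c\,H(A,A')^{1/m}$$

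for all nonempty compact subsets $A,A'$ of the unit ball. Here $H$ is the Hausdorff distance and $c$ does not depend on $D$. The theorem also gives every exponent below $1/m$ at a fixed $A$, for almost every $\theta$. For the Pareto order, dilation means replacing the criteria $g_i$ by $g_i+t\sum_jg_j$, where $t>0$ may be arbitrarily small. Theorem 5.2 shows that convexity of the problem does not improve the exponent for exact efficiency, even if the ordering cone is chosen after the problem is known.

## 2. Notations and Preliminaries.

Let $Y$ be a normed space with closed unit ball $\mathbb B$, let $C\subset Y$ be a proper closed convex cone, and fix $q\in\operatorname{int}C$. We put $H(\emptyset,\emptyset)=0$, and $H(A,\emptyset)=+\infty$ for $A\neq\emptyset$. The symbol $\operatorname{meas}$ denotes Lebesgue outer measure, and integrals are upper integrals. The letter $c$ denotes positive constants that may change from line to line.

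**Definition 2.1.** [7, 9] A nonempty set $D\subset Y$ is an *improvement set* if $0\notin D$ and $D+C=D$.

The Gerstewitz function is $\varphi_{D,q}(y):=\inf\{t\in\mathbb R\mid y\in tq-D\}$. We use the following facts from [8, 15]; see also [16, Proposition 1].

**Proposition 1.** *Let $D$ be nonempty, proper and closed, with $D+C=D$. Then $\varphi:=\varphi_{D,q}$ is finite and Lipschitz with constant $\rho:=1/\operatorname{dist}(q,\operatorname{bd}C)$. Moreover,*

$$\{\varphi\le t\}=tq-D,\qquad\{\varphi<t\}=tq-\operatorname{int}D,\qquad\varphi(y+tq)=\varphi(y)+t.$$

**Remark 1.** Condition (iv) of [16, Theorem 4.3] requires, with $h,\beta>0$ and $t^-:=\max\{-t,0\}$, that

$$h\,d^\beta(x,y)\le\varphi(f(x,y))^-+\varphi(f(y,x))^-$$

for distinct feasible points. A closed improvement set has $\varphi(0)>0$. If $f$ is continuous and $f(x,x)=0$, the right side therefore vanishes for $y$ near $x$. So every feasible point is isolated.

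**Lemma 2.2.** [13] *Let $K,K'$ be set-valued $\ell$-contractions, $\ell<1$, with nonempty closed values in a compact metric space. Their fixed point sets $E,E'$ are nonempty and compact, and*

$$H(E,E')\le(1-\ell)^{-1}\sup_xH(K(x),K'(x)).$$

The next lemma converts covering estimates into Hölder estimates.

**Lemma 2.3.** *Let $I$ be an interval, let $n\ge1$, and let $\sigma:I\times(0,\infty)\to[0,\infty]$ be nondecreasing in its second variable. Suppose that, whenever $0<\delta\le r\le r_0$, the set $\{t\mid\sigma(t,\delta)>2r\}$ is covered by at most $cr^{-n}$ intervals of total length at most $c\delta r^{-n}$. Then, as $\delta\downarrow0$:*

*(i) for almost every $t$, one has $\sigma(t,\delta)=O\big((\delta\log^p(1/\delta))^{1/n}\big)$ for all $p>1$;*

*(ii) for $0<\alpha<1/n$, one has $\sigma(t,\delta)=O(\delta^\alpha)$ for all $t$ outside a set of Hausdorff dimension at most $n\alpha$.*

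*Proof.* Put $r_j=2^{-j}$ and $Z_j=\{t\mid\sigma(t,\delta_j)>2r_j\}$, with $\delta_j$ chosen below. If $t\notin\limsup Z_j$, then $\sigma(t,\delta)\le2r_j$ for all large $j$ and all $\delta\in(\delta_{j+1},\delta_j]$.

For (i), take $\delta_j=r_j^nj^{-p}$. Then $\operatorname{meas}Z_j\le cj^{-p}$, so $\limsup Z_j$ is null. It suffices to do this for a sequence $p\downarrow1$.

For (ii), take $\delta_j=r_j^{1/\alpha}$ and $s\in(n\alpha,1)$. By Hölder's inequality, the $s$th powers of the lengths of the intervals covering $Z_j$ have sum at most $cr_j^{-n}\delta_j^s$. This is summable in $j$, so $\limsup Z_j$ has dimension at most $s$. ∎

## 3. Vector Quasiequilibria via Shifted Improvement Sets.

Let $(X,d)$ be a compact metric space, and let $N(r)$ be the least number of sets of diameter at most $r$ that cover it. Let $D$ be any closed improvement set, and put $\varphi=\varphi_{D,q}$. For $\varepsilon>-\varphi(0)$, the set $D+\varepsilon q$ is again a closed improvement set.

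A problem is a pair $P=(f,K)$, where $f:X\times X\to Y$ and $K:X\rightrightarrows X$. Following [16], its solution set is

$$S(P,\varepsilon):=\{x\in K(x)\mid f(x,y)\notin-(D+\varepsilon q),\ \forall y\in K(x)\}.$$

The weak solution set $S_w(P,\varepsilon)$ is defined with $\operatorname{int}D$ in place of $D$. The reference problem is subject to two conditions.

**Assumption (H1):** $K$ has nonempty closed values, and $H(K(x),K(x'))\le\ell\,d(x,x')$ with $\ell<1$.

**Assumption (H2):** $\|f(x,y)-f(x',y')\|\le L\big(d^\beta(x,x')+d^\beta(y,y')\big)$ with $0<\beta\le1$.

A *perturbation* is any pair $P'=(f',K')$ in which $K'$ satisfies (H1) with the same $\ell$. Its size is

$$\Delta(P'):=k+\rho\Big(2Lk^\beta+\sup_{X\times X}\|f-f'\|\Big),\qquad k:=\frac{\sup_xH(K(x),K'(x))}{1-\ell}.$$

For $\beta=1$, this is comparable to the uniform distance between the data. The stability modulus of $P$ is

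$$\sigma_P(\varepsilon,\delta):=\sup\big\{H(T,S_w(P,\varepsilon))\ \big|\ \Delta(P')\le\delta,\ T=S(P',\varepsilon)\text{ or }T=S_w(P',\varepsilon)\big\}.$$

Since $P'=P$ is allowed, we also have $H(S(P',\varepsilon),S(P,\varepsilon))\le2\sigma_P(\varepsilon,\delta)$ whenever $\Delta(P')\le\delta$.

The proof below uses a random threshold, a device also found in reproducible algorithms [11].

**Theorem 3.1.** *Suppose that (H1) and (H2) hold. For every $r>0$ there is a set $\Sigma_r\subset\mathbb R$ with at most $N(r)$ points such that*

$$\operatorname{dist}(\varepsilon,\Sigma_r)>\delta\quad\Longrightarrow\quad\sigma_P(\varepsilon,\delta)\le r+\delta.\tag{1}$$

*Suppose further that $N(r)=O(r^{-n})$ with $n\ge1$, as is the case for $X\subset\mathbb R^n$. Then:*

*(i) for almost every $\varepsilon$, one has $\sigma_P(\varepsilon,\delta)=O\big((\delta\log^p(1/\delta))^{1/n}\big)$ for all $p>1$;*

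*(ii) for $0<\alpha<1/n$, one has $\sigma_P(\varepsilon,\delta)=O(\delta^\alpha)$ outside a set of shifts of Hausdorff dimension at most $n\alpha$.*

*Proof.* **Step 1:** We compare the scalarized problems. Let $\Delta(P')\le\delta$, and let $E,E'$ be the fixed point sets of $K,K'$. Put

$$G(x):=\sup_{y\in K(x)}\big(-\varphi(f(x,y))\big),$$

and define $G'$ in the same way from $P'$. Proposition 1 gives

$$E'\cap\{G'<\varepsilon\}\subset S(P',\varepsilon)\subset S_w(P',\varepsilon)=E'\cap\{G'\le\varepsilon\},$$

and likewise for $P$.

By Lemma 2.2, each point of $E$ or $E'$ has a partner in the other set at distance at most $k\le\delta$. For partners $x\in E$ and $x'\in E'$, we have $H(K(x),K'(x'))\le\ell k+(1-\ell)k=k$. Hence

$$|G(x)-G'(x')|\le\rho\big(2Lk^\beta+\sup\|f-f'\|\big)\le\delta.$$

**Step 2:** We prove (1). Partition $E$ into at most $N(r)$ nonempty sets $B_i$ of diameter at most $r$, and let $\Sigma_r$ consist of the numbers $\inf_{B_i}G$. Assume $\operatorname{dist}(\varepsilon,\Sigma_r)>\delta$. If $x\in B_i$ and $G(x)\le\varepsilon+\delta$, then $\inf_{B_i}G<\varepsilon-\delta$. So there is $\tilde x\in E$ with

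$$d(x,\tilde x)\le r,\qquad G(\tilde x)<\varepsilon-\delta.\tag{2}$$

If $x'\in S_w(P',\varepsilon)$, apply (2) to its partner. This gives a point of $S_w(P,\varepsilon)$ within $r+\delta$ of $x'$. Conversely, if $x\in S_w(P,\varepsilon)$, apply (2) to $x$. The partner of $\tilde x$ lies in $S(P',\varepsilon)$ and is within $r+\delta$ of $x$. In particular, the sets involved are all empty or all nonempty.

This proves (1). Statements (i) and (ii) follow from Lemma 2.3. ∎

**Remark 2.** The exceptional shifts depend only on the reference problem, so one good shift serves all parametric families through $P$. The theorem extends to the other models of [16]. For the Minty problem, replace $f(x,y)$ by $-f(y,x)$. For a bifunction $F$ with nonempty bounded values, use Hausdorff distances in (H2) and in $\Delta$, and let the supremum defining $G$ also run over $F(x,y)$.

We next show that the conclusions cannot be improved. The construction is of the type introduced by Whitney [17].

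**Theorem 3.2.** *Let $n\ge2$ and $X=K(x)=[0,1]^n$. There is $u\in C^{n-1}(\mathbb R^n)$ such that the problem with $f(x,y)=(u(y)-u(x))q$ has the following properties, for every closed improvement set $D$ and $J:=(-\varphi(0),1-\varphi(0))$:*

*(i) for every $\varepsilon\in J$, one has $\liminf_{\delta\downarrow0}\delta^{-1/n}\sigma_P(\varepsilon,\delta)>0$;*

*(ii) for almost every $\varepsilon\in J$, the estimate in Theorem 3.1(i) fails with $p=1$;*

*(iii) for $0<\alpha<1/n$, the set of $\varepsilon\in J$ with $\sigma_P(\varepsilon,\delta)\ne O(\delta^\alpha)$ has Hausdorff dimension $n\alpha$.*

*Here $\Delta$ is computed with $\beta=1$.*

*Proof.* **Step 1:** We construct $u$. Put $l_j=3^{-j}(j+2)/(2j+2)$. Starting from $[0,1]$, replace each interval of generation $j-1$ by its left, middle and right closed subintervals of length $l_j$. Label these $1$, $0$ and $2$, respectively. Distinct intervals of generation $j$ are at distance at least

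$$w_j:=\frac{l_{j-1}-3l_j}{2}=\frac{3^{1-j}}{4j(j+1)}.$$

Choose a smooth function $\chi_j:\mathbb R\to[0,2]$ that equals the label on each interval of generation $j$ and satisfies $|\chi_j^{(i)}|\le c\,w_j^{-i}$ for $i<n$. With $b=3^n$, define

$$u(x):=\sum_{j\ge1}b^{-j}\sum_{i=1}^n3^{i-1}\chi_j(x_i).$$

The series converges in $C^{n-1}$, because $\sum_jb^{-j}w_j^{1-n}<\infty$.

Consider a cube that is a product of intervals of generation $j$. The first $j$ terms of the series are constant on it. The later terms are nonnegative and vanish at its center. Thus the center minimizes $u$ on the cube. The values at these centers are exactly $0,b^{-j},\dots,1-b^{-j}$. In particular, $\min u=0$.

**Step 2:** We bound the modulus from below. Put $\kappa=\varphi(0)+\varepsilon\in(0,1)$. For $\kappa'>0$, the bifunction $(\kappa/\kappa')f$ has weak solution set $\{x\in X\mid u(x)\le\kappa'\}$.

Suppose that a center value $v$ of generation $j$ satisfies $|v-\kappa|\le h$, where $0<h<\kappa/4$. The choices $\kappa'=v$ and $\kappa'=v-h$ give perturbations of size at most $c_\kappa h$. The first solution set contains the center, and the second misses the whole cube. Their distance is at least $l_j/2\ge3^{-j}/4$. By the triangle inequality,

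$$\sigma_P(\varepsilon,c_\kappa h)\ge3^{-j}/8.\tag{3}$$

**Step 3:** We choose $h$. The choice $h=b^{-j}$ is possible for all large $j$, and it gives (i).

By Philipp's theorem [14], if $\sum_j\psi_j=\infty$ with $0<\psi_j\le1$, then for almost every $\kappa$ the fractional part of $b^j\kappa$ is less than $\psi_j$ infinitely often. So (3) holds infinitely often with $h=b^{-j}/(j\log j)$. For $\delta=c_\kappa h$ we then have $\delta\log(1/\delta)=o(b^{-j})$, which gives (ii).

For $\tau>1$, the numbers lying within $b^{-j\tau}$ of $b^{-j}\mathbb Z$ for infinitely many $j$ form a set of dimension at least $1/\tau$, by the mass transference principle [5]. If $\tau>1/(n\alpha)$, then (3) shows that all such $\kappa\in(0,1)$ are exceptional. Letting $\tau\downarrow1/(n\alpha)$ and using Theorem 3.1(ii) gives (iii). ∎

**Remark 3.** In this example the weak solution set jumps at every center value $\kappa'=v>0$, and these values are dense in $(0,1)$. So Hölder continuity *at* the reference problem cannot be strengthened to continuity on a neighborhood of it.

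## 4. Efficient Frontiers via Dilated Improvement Sets.

Shifting a cone turns exact solutions into approximate ones. To keep exact solutions, we dilate instead, in the spirit of Henig [10].

From now on $Y=\mathbb R^m$ with $m\ge2$. The improvement set $D$ need not be closed, and $\bar D$ denotes its closure. We consider two conditions.

**Assumption (A):** There are a linear functional $\zeta$ and $c_0>0$ such that $\zeta(q)=1$ and $\zeta(y)\ge c_0\|y\|$ for all $y\in D$.

**Assumption (T):** $\bar D+\bar D\subset\bar D$.

If $C$ is pointed, both hold for every improvement set $D\subset C$, with $\zeta$ and $c_0$ independent of $D$. This includes $C\setminus\{0\}$, the sets $\varepsilon q+C$ with $\varepsilon>0$, and nonconvex unions of translates of $C$ by nonzero elements of $C$.

Assume (A). After a linear change of coordinates, which affects only constants, we write $y=(z,s)\in\mathbb R^{m-1}\times\mathbb R$, with $q=(0,1)$ and $\zeta(y)=s$. The norm is Euclidean. For $\theta>0$, put

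$$D_\theta:=\{(z,\theta s)\mid(z,s)\in D\}.$$

Thus $y\in D_\theta$ if and only if $y+(\theta^{-1}-1)\zeta(y)q\in D$. Since $\zeta\ge0$ on $D$ and on $C$, the set $D_\theta$ is an improvement set containing $D$ when $\theta\le1$.

Let $\gamma(z):=\varphi_{\bar D,q}(-z,0)$ and $e:=\gamma(0)\ge0$. Proposition 1 and the inclusion $\bar D+\operatorname{int}C\subset D$ give

$$\bar D_\theta=\{s\ge\theta\gamma(z)\},\qquad\operatorname{int}D_\theta=\{s>\theta\gamma(z)\}.$$

The number $e$ measures the tolerance, and it vanishes exactly when $0\in\bar D$. The function $\gamma$ is $\rho$-Lipschitz, and (A) gives $\gamma(z)\ge c_0\|z\|$. Hence

$$e+\|z\|\le c\,\gamma(z),\qquad\gamma(z)\le e+\rho\|z\|,\tag{4}$$

where $c$ depends only on $c_0$ and $\rho$.

For a nonempty compact set $A$, such as the value set $g(K)$ of an optimization problem, the set of $D_\theta$-optimal points is

$$O_\theta(A):=\{a\in A\mid A\cap(a-D_\theta)=\emptyset\}.$$

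Define $W_\theta(A)$ and $M_\theta(A)$ in the same way, with $\operatorname{int}D_\theta$ and $\bar D_\theta\setminus\{0\}$, respectively. Then $M_\theta(A)\subset O_\theta(A)\subset W_\theta(A)$, and $W_\theta(A)$ increases with $\theta$. The stability modulus is

$$\sigma_A(\theta,\delta):=\sup\big\{H(T,W_\theta(A))\ \big|\ A'\text{ compact},\ H(A,A')\le\delta,\ T=O_\theta(A')\text{ or }T=W_\theta(A')\big\}.$$

Our first lemma trades a perturbation of the set for a change of the dilation. This idea appears in the stability theory of Ekeland points and cone extremal points of Attouch and Riahi [3]. What matters here is the precise factor $e+r$.

**Lemma 4.1.** *Suppose that (A) holds. There is $c_1=c_1(c_0,\rho)$ with the following property. Let $A,A'$ be nonempty compact sets with $H(A,A')\le\delta$, where $0<\delta\le r$. Put*

$$\eta:=\frac{c_1\delta}{e+r},$$

*and let $0<\theta\le2-\eta$. If (T) holds or $r\le e$, then $W_\theta(A)\subset M_{\theta+\eta}(A')+r\mathbb B$.*

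*Proof.* Let $a\in W_\theta(A)$, and choose $a_0\in A'$ within $\delta$ of $a$. If $a_0\in M_{\theta+\eta}(A')$, we are done. Otherwise the compact set $\Gamma:=A'\cap(a_0-\bar D_{\theta+\eta})$ is nonempty.

Let $a'\in\Gamma$, and write $a_0-a'=(z,s)$. Choose $b\in A$ within $\delta$ of $a'$. The point $a-b$ is within $2\delta$ of $(z,s)$ and does not belong to $\operatorname{int}D_\theta$. Therefore

$$(\theta+\eta)\gamma(z)\le s\le\theta\gamma(z)+(2+4\rho)\delta.$$

Since $\theta,\eta\le2$, it follows that $\eta\gamma(z)\le c\delta$ and $0\le\eta s\le c\delta$. Together with (4), this gives

$$\eta\,(e+\|a-a'\|)\le c_2\delta,$$

where $c_2$ depends only on $c_0$ and $\rho$. Take $c_1=3c_2$. Then $e+\|a-a'\|\le(e+r)/3$. This forces $r>e$, so (T) holds. It also shows that every $a'\in\Gamma$ is within $r$ of $a$.

Now let $a'$ minimize $\zeta$ on $\Gamma$. Suppose that $b'\in A'$ and $a'-b'\in\bar D_{\theta+\eta}\setminus\{0\}$. Then $b'\in\Gamma$ by (T), and $\zeta(b')<\zeta(a')$ by (A). This is impossible, so $a'\in M_{\theta+\eta}(A')$. ∎

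**Theorem 4.2.** *Suppose that (A) holds. Let $A\subset\mathbb R^m$ be any nonempty compact set of diameter at most $R$, where $R>0$.*

*(a) If (T) holds, there is $c=c(m,c_0,\rho)$ such that, for $0<\delta\le r\le R$,*

$$\operatorname{meas}\{\theta\in(0,1]\mid\sigma_A(\theta,\delta)>2r\}\le c\,\frac{R^{m-1}\delta}{r^m},\tag{5}$$

$$\int_0^1\sigma_A(\theta,\delta)\,d\theta\le c\,R^{1-1/m}\delta^{1/m}.\tag{6}$$

*(b) If (T) holds or $0\notin\bar D$, then for almost every $\theta\in(0,1]$ and all $p>1$,*

$$\sigma_A(\theta,\delta)=O\big((\delta\log^p(1/\delta))^{1/m}\big).$$

*Moreover, for $0<\alpha<1/m$, one has $\sigma_A(\theta,\delta)=O(\delta^\alpha)$ outside a set of dilations of Hausdorff dimension at most $m\alpha$.*

*Proof.* Fix $0<\delta\le r\le R$, with $r\le e$ if (T) fails. Let $\eta$ be as in Lemma 4.1.

**Step 1:** We cover $W_2(A)$. By (4), any two of its points satisfy

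$$|s-s'|\le2\big(e+\rho\|z-z'\|\big).$$

Cover its projection onto $\mathbb R^{m-1}$ by at most $c(R/r)^{m-1}$ cubes of diameter $r/2$. Above each cube, the heights lie in an interval of length at most $2e+\rho r$. Hence $W_2(A)$ is a union of nonempty sets $B_1,\dots,B_N$ of diameter at most $r$, where

$$N+1\le c\Big(\frac Rr\Big)^{m-1}\frac{e+r}{r}.\tag{7}$$

Let $\Sigma_r$ consist of $0$ and the numbers $\theta_i:=\inf\{\theta>0\mid W_\theta(A)\cap B_i\ne\emptyset\}$.

**Step 2:** We prove that $\sigma_A(\theta,\delta)\le2r$ if $\theta\in(0,1]$ and $\operatorname{dist}(\theta,\Sigma_r)>\eta$. In this case $\theta\pm\eta\in(0,2)$. If $B_i$ meets $W_{\theta+\eta}(A)$, then $\theta_i\le\theta+\eta$, and hence $\theta_i<\theta-\eta$. Therefore

$$W_{\theta+\eta}(A)\subset W_{\theta-\eta}(A)+r\mathbb B.$$

Let $H(A,A')\le\delta$. Applying Lemma 4.1 in both directions, we obtain

$$W_\theta(A)\subset W_{\theta-\eta}(A)+r\mathbb B\subset M_\theta(A')+2r\mathbb B,$$

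$$W_\theta(A')\subset W_{\theta+\eta}(A)+r\mathbb B\subset W_\theta(A)+2r\mathbb B.$$

Since $M_\theta(A')\subset O_\theta(A')\subset W_\theta(A')$, the claim follows.

**Step 3:** We estimate the remaining dilations. They are covered by $N+1$ intervals of length $2\eta$. The factor $e+r$ in (7) cancels the one in $\eta$, so the total length is at most $cR^{m-1}\delta r^{-m}$. This proves (5). Since $N+1=O(r^{-m})$, Lemma 2.3 gives (b).

Finally, a minimizer of $\zeta$ on a compact set belongs to $M_\theta$ of that set. So all optimal sets are nonempty, and $\sigma_A(\theta,\delta)\le R+\delta\le2R$. With $r_*=R^{1-1/m}\delta^{1/m}\in[\delta,R]$, estimate (5) yields

$$\int_0^1\sigma_A(\theta,\delta)\,d\theta\le2r_*+2\int_{r_*}^RcR^{m-1}\delta r^{-m}\,dr\le c\,r_*.$$

This is (6). ∎

We now apply the theorem to the parametric problem of [16, Corollary 2], in which both the objective and the feasible set vary. No monotonicity condition is imposed.

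**Corollary 1.** *Let $D$ satisfy (A), and either (T) or $0\notin\bar D$. Let $K(\lambda)$ be nonempty compact subsets of an arbitrary metric space, and let each $g(\cdot,\mu)$ be continuous. Suppose that, for some positive exponents $\alpha_1,\alpha_2,\beta$:*

*(i) $H(K(\lambda),K(\bar\lambda))\le c\,d^{\alpha_1}(\lambda,\bar\lambda)$;*

*(ii) $g(\cdot,\bar\mu)$ is Hölder continuous with exponent $\beta$;*

*(iii) $\sup_x\|g(x,\mu)-g(x,\bar\mu)\|\le c\,d^{\alpha_2}(\mu,\bar\mu)$.*

*Put $A(\lambda,\mu):=g(K(\lambda),\mu)$. Then, for almost every $\theta\in(0,1]$ and every $\alpha\in(0,1/m)$, there is $c'$ such that*

$$H\big(O_\theta(A(\lambda,\mu)),O_\theta(A(\bar\lambda,\bar\mu))\big)\le c'\big(d^{\alpha\alpha_1\beta}(\lambda,\bar\lambda)+d^{\alpha\alpha_2}(\mu,\bar\mu)\big)$$

*for $(\lambda,\mu)$ near $(\bar\lambda,\bar\mu)$. The same holds for $W_\theta$.*

*Proof.* The distance between the value sets is at most $c\big(d^{\alpha_1\beta}(\lambda,\bar\lambda)+d^{\alpha_2}(\mu,\bar\mu)\big)$. Apply Theorem 4.2(b) to $A(\bar\lambda,\bar\mu)$ and use the triangle inequality. ∎

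**Remark 4.** Theorem 4.2 also gives a Hölder error bound. If $a\in A$ is weakly $(D_\theta+\delta q)$-optimal, then $a-\delta q\in W_\theta(A\cup\{a-\delta q\})$. Hence $\operatorname{dist}(a,W_\theta(A))\le\delta+\sigma_A(\theta,\delta)$.

For a cone, (T) says that $\bar D$ is convex. Among conic improvement sets satisfying (A), this condition is also necessary.

**Proposition 2.** *Let $D$ satisfy (A) and $tD=D$ for all $t>0$. If $\bar D$ is not convex, there is a compact set $A$ such that $\inf_{\delta>0}\sigma_A(\theta,\delta)>0$ for every $\theta$ near $1$.*

*Proof.* Choose $u,v\in\bar D$ such that the open segment between them misses $\bar D$. After adding a small positive multiple of $q$ to both, we have

$$u,v\in\operatorname{int}D_\theta,\qquad u+v,\ u+2v\notin\bar D_\theta$$

for $\theta=1$, and hence for all $\theta$ near $1$.

Put $a_{2j}=-2^{1-j}(u+v)$ and $a_{2j+1}=-2^{-j}(u+2v)$ for $j\ge0$. Let $A=\{0,a_0,a_1,\dots\}$. Then $0\in W_\theta(A)$. Each difference $a_{i+1}-a_i$ is a positive multiple of $u$ or $v$. So the sets $A_N=\{a_0,\dots,a_N\}$ satisfy $W_\theta(A_N)=\{a_0\}$, although $H(A_N,A)\to0$. ∎

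## 5. Sharpness of the Exponent for Efficient Frontiers.

A cap of depth $\delta$ in a ball has radius of order $\delta^{1/2}$. We construct a convex body whose caps have radius of order $\delta^{1/m}$ along a whole curve of normals. If such a curve runs from the inside of a dual cone to the outside, it must cross the boundary, and this produces instability.

By a *disc* we mean an $(m-1)$-dimensional Euclidean ball. We identify vectors with linear functionals.

**Lemma 5.1.** *There are linearly independent $\xi_0,\xi_1\in\mathbb R^m$ and uniformly bounded convex bodies $T_b$, $b=2,4,6,\dots$, with the following property. For each $b$ there is a continuous curve $\xi(t)$, $0\le t\le1$, from $\xi_0$ to $\xi_1$, with $\|\xi(t)\|\ge1$. For every $t$, the body $T_b$ contains a disc of radius $1/(2b\sqrt m)$ on which $\xi(t)$ is constant and exceeds its minimum over $T_b$ by at most $b^{-m}$.*

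*Proof.* Put $k=m-1$. Define $v_1(t)=t$ and

$$v_{i+1}(t):=\operatorname{dist}\big(v_i(t),2b^{-i}\mathbb Z\big),\qquad1\le i\le k.$$

Each $v_i$ is $1$-Lipschitz, with values in $[0,b^{1-i}]$. Let $v=(v_1,\dots,v_k)$ and $\xi(t)=(-v(t),1)$. Since $b$ is even, $v(0)=0$ and $v(1)=(1,0,\dots,0)$. So the endpoints of $\xi$ are linearly independent and do not depend on $b$.

Define

$$h(w):=\frac1b\sum_{i=1}^k\sum_{j=1}^{b-1}\max\{w_i-jb^{-i},0\},\qquad\ell_t(z):=\langle v(t),z\rangle-h(v(t)).$$

We have $0\le h(v(t))\le\sum_{i\le k}v_i(t)\le2$, so $|\ell_t|\le6$ on $[-1,2]^k$. Put

$$T_b:=\Big\{(z,s)\ \Big|\ z\in[-1,2]^k,\ \max_{t}\ell_t(z)\le s\le7\Big\}.$$

Fix $t$. For $i\le k$, choose an interval $I_i=[j_ib^{-i},(j_i+1)b^{-i}]$ containing $v_i(t)$, where $j_i\in\{0,\dots,b-1\}$. Put $\bar z=(j_1,\dots,j_k)/b$. For another parameter $t'$, let $d_i=\operatorname{dist}(v_i(t'),I_i)$.

The $i$th summand of $h$ is convex and has slope $\bar z_i$ on $I_i$. Its slope jumps by $1/b$ at each interior grid point. Therefore

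$$h(v(t'))-h(v(t))-\langle\bar z,v(t')-v(t)\rangle\ge\frac1b\sum_{i=1}^kd_i.\tag{8}$$

The folding map $\operatorname{dist}(\cdot,2b^{-i}\mathbb Z)$ is $1$-Lipschitz, and it is an isometry on $I_i$. Comparing $v_i(t')$ with its nearest point in $I_i$ gives

$$|v_i(t)-v_i(t')|\le|v_{i+1}(t)-v_{i+1}(t')|+2d_i.$$

We sum over $i$ and use $0\le v_{k+1}\le b^{-k}$ to get

$$|t-t'|\le b^{-k}+2\sum_{i=1}^kd_i.\tag{9}$$

Let $\|z-\bar z\|_1\le1/(2b)$. By (8) and (9),

$$\ell_{t'}(z)-\ell_t(z)\le\frac{|t-t'|}{2b}-\frac1b\sum_{i=1}^kd_i\le b^{-m}$$

for every $t'$. Hence all the points $(z,\ell_t(z)+b^{-m})$ with such $z$ belong to $T_b$. These points contain a disc of the stated radius. On them $\xi(t)$ equals $-h(v(t))+b^{-m}$, while $\xi(t)\ge-h(v(t))$ on all of $T_b$. ∎

For a solid convex cone $Q$, write $W^Q(A):=\{a\in A\mid A\cap(a-\operatorname{int}Q)=\emptyset\}$, and let $Q^*$ be its dual cone.

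**Theorem 5.2.** *For every $m\ge2$ there is a convex body $A\subset\mathbb R^m$ with the following property. For every solid pointed closed convex cone $Q$ there is $c>0$ such that, for every sufficiently small $\delta>0$, some convex body $A'$ satisfies*

$$H(A,A')\le\delta,\qquad H\big(W^Q(A),W^Q(A')\big)\ge c\,\frac{\delta^{1/m}}{\log^2(1/\delta)}.$$

*Proof.* **Step 1:** We construct $A$. Let $(L_i)$ be a dense sequence in the set of invertible matrices of operator norm one. Define the Minkowski sum

$$A:=\sum_{i,j\ge1}2^{-i}j^{-2}L_iT_{2^j}.$$

The series converges to a convex body. Let $R$ be its diameter, and fix a ball $o+\varrho\mathbb B\subset A$ with $\varrho>0$.

**Step 2:** We find a wide, shallow cap with normal in $\operatorname{bd}Q^*$. The cone $Q^*$ is solid and proper, and $\xi_0,\xi_1$ are independent. Hence some $i$ satisfies

$$\xi_0\circ L_i^{-1}\in\operatorname{int}Q^*,\qquad\xi_1\circ L_i^{-1}\notin Q^*.$$

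Fix this $i$, and let $j$ be large. By connectedness, the curve of Lemma 5.1 for $b=2^j$ has a parameter $t$ with $\xi(t)\circ L_i^{-1}\in\operatorname{bd}Q^*$. This functional has norm at least one. Let $\xi$ be its normalization.

Map the disc of Lemma 5.1 into the summand $2^{-i}j^{-2}L_iT_{2^j}$. Then translate it by a minimizer of $\xi$ on the sum of the other summands. We obtain a disc $B\subset A$, with center $a$ and radius $r$, on which $\xi$ is constant and

$$r\ge c\,j^{-2}2^{-j},\qquad0\le\xi(a)-\min_A\xi\le2^{-jm}.\tag{10}$$

Here $c$ does not depend on $j$.

**Step 3:** We construct two perturbations. Let $A_1:=A\cap\{\xi\ge\xi(a)\}$. Since $\xi(o)\ge\min_A\xi+\varrho$, moving any point of $A$ toward $o$ by the fraction $2^{-jm}/\varrho$ takes it into $A_1$. Thus

$$H(A,A_1)\le\frac R\varrho\,2^{-jm}.$$

The point $a$ minimizes $\xi\in Q^*\setminus\{0\}$ on $A_1$, so $a\in W^Q(A_1)$.

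Put $r'=r\varrho/(8R)$. We claim that $A_1\cap(a+r'\mathbb B)$ is a half-ball. Let $\|y-a\|\le r'$ and $\xi(y-a)\ge0$. For large $j$ we have $\xi(o-a)\ge\varrho/2$, so

$$\tau:=\frac{\xi(y-a)}{\xi(o-a)}\le\frac{2r'}{\varrho}\le\frac12.$$

Write $y=\tau o+(1-\tau)y'$. Then $\xi(y'-a)=0$ and $\|y'-a\|\le2(r'+\tau R)\le r$. So $y'\in B$ and $y\in A_1$, as claimed.

Since $\xi\in\operatorname{bd}Q^*$, an arbitrarily small rotation takes $\xi$ to some $\xi'\notin Q^*$. Apply this rotation to $A_1$ about $a$, and call the result $A_2$. We may assume that

$$H(A,A_2)\le\delta_j:=\frac{2R}{\varrho}\,2^{-jm}.$$

Choose $w\in\operatorname{int}Q$ with $\xi'(w)<0$. If $y\in A_2$ and $\|y-a\|<r'$, then $y-sw\in A_2$ for small $s>0$. So $y\notin W^Q(A_2)$.

It follows that $H(W^Q(A_1),W^Q(A_2))\ge r'$. One of these two frontiers is therefore at distance at least $r'/2$ from $W^Q(A)$. Given a small $\delta$, take the least $j$ with $\delta_j\le\delta$ and apply (10). ∎

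The exponent is also sharp for every approximate solution concept covered by Theorem 4.2.

**Example 1.** Let $D$ satisfy (A) and $0\notin\bar D$. By (4), $\gamma$ attains a minimum $\kappa>0$ at some point $z_*$. Let

$$B_0:=\{(z,0)\mid\|z\|\le1+\|z_*\|\}.$$

Consider any compact set that contains $B_0$ and lies in $\{s\ge0\}$. A point $(z,s)$ of this set with $\|z\|\le1$ is weakly $D_\theta$-optimal exactly when $s\le\theta\kappa$.

In the unit ball of $\mathbb R^{m-1}$, choose cubes of sides $cj^{-2}$, $j\ge1$, whose concentric doubles are disjoint. In the $j$th cube choose $N_j=2^{j(m-1)}$ grid points $z_{j,0},\dots,z_{j,N_j-1}$ with spacing $cj^{-2}2^{-j}$. Let $A$ be the closure of the union of $B_0$ and the points

$$\big(z_{j,\,l\bmod N_j},\ l\,2^{-jm}\big),\qquad j\ge1,\quad1\le l\le(\kappa+1)2^{jm}.$$

Fix any $\theta\in(0,1]$. For large $j$, a point of generation $j$ has height within $2^{-jm}$ of $\theta\kappa$. Its distance from the rest of $A$ is at least a constant times $j^{-2}2^{-j}$. A vertical move of at most $2^{1-jm}$ makes it weakly optimal or not, as we choose. Consequently,

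$$\sigma_A(\theta,\delta)\ge c\,\frac{\delta^{1/m}}{\log^2(1/\delta)}$$

for all small $\delta$.

## 6. Conclusions.

We have shown that a generic choice of one parameter in the improvement set can replace monotonicity and convexity in Hölder stability analysis. For Lipschitz quasiequilibrium problems with contractive constraints on compact subsets of $\mathbb R^n$, the critical exponent of the solution set is $1/n$. For compact value sets in $\mathbb R^m$ and improvement sets satisfying (A) and (T), the critical exponent of the efficient frontier is $1/m$. A single estimate, uniform in the tolerance, covers exact and approximate efficiency.

The pointwise results concern almost every member of a family of improvement sets, and give no rate for a prescribed member. The results of Section 4 concern optimal values rather than their preimages. The logarithmic correction is sharp for quasiequilibria when $n\ge2$, while for frontiers a logarithmic gap remains between Theorems 4.2(b) and 5.2.
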